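# Regret-equal and min-regret sum stable matchings in random instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooper and Manlove introduced two fairness criteria for stable matchings. A *regret-equal* stable matching minimises the difference between the ranks of a worst-off man and a worst-off woman, and a *min-regret sum* stable matching minimises their sum. We ask how fair these matchings are in a typical instance. We answer this as $n\to\infty$, for $n$ men and $n$ women with complete, independent, uniformly random preference lists. Firstly, the smallest difference, divided by $\sqrt n$, converges in distribution to an exponential variable of mean $1/2$. Secondly, the smallest sum is $2\sqrt n\,(\ln n-\ln\ln\ln n+\ln 4+o(1))$ with high probability, and has Gumbel fluctuations. In any matching that attains it, the signed difference is asymptotically normal on the much larger scale $\sqrt{8n\ln n/\ln\ln n}$. Both results follow from a description, by two independent Poisson processes, of the worst-off ranks in all nearly balanced stable matchings at once.

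## 1 Introduction

### 1.1 Background

An instance of the Stable Marriage problem [5] has a set $U$ of $n$ men and a set $W$ of $n$ women, each of whom strictly ranks all members of the other set. A perfect matching $M$ is *stable* if no man and woman prefer each other to their partners. The partner of an agent $z$ is $M(z)$, and the *rank* of $z$ is the place of $M(z)$ on $z$'s list.

Let $d_U(M)$ be the largest rank of a man and $c_U(M)$ the sum of the men's ranks. Define $d_W(M)$ and $c_W(M)$ likewise. We call $(d_U(M),d_W(M))$ the *degree pair* of $M$. Table 1 lists the six fairness criteria compared by Cooper and Manlove [3], who introduced the two marked with a star.

| Quantity minimised | From $c_U,c_W$ | From $d_U,d_W$ |
|---|---|---|
| Maximum | Balanced score (balanced) | Degree $d(M)$ (minimum regret) |
| Absolute difference | Sex-equal score (sex-equal) | Regret-equality score $r(M)$ (regret-equal\*) |
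| Sum | Cost (egalitarian) | Regret sum $\sigma(M)$ (min-regret sum\*) |

*Table 1: Fairness measures, with the name of an optimal stable matching in brackets.*

In a *random instance* the $2n$ lists are independent uniform permutations. Pittel [13] proved that, with high probability, $c_U(M)c_W(M)\sim n^3$ for all stable $M$ simultaneously. He also showed that the egalitarian cost is close to $2n^{3/2}$, and that it is approached by a stable matching with degree of order $\sqrt n\ln n$. Ashlagi, Braverman and Zhao [1] showed, in a more general model, that the empirical distribution of suitably scaled ranks in a stable matching is approximately exponential.

These results concern total ranks, typical agents, or the order of magnitude of the worst rank. They give $O(\sqrt n\ln n)$ upper bounds on the optimal values of $r$ and $\sigma$. We know of no limit law for either.

### 1.2 Motivation

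The experiments in [3] use random instances, and they show a pattern that calls for an explanation. At $n=1000$ a regret-equal stable matching has a mean regret-equality score of $14.2$, and it is nearly optimal for cost and degree. A min-regret sum stable matching has a mean regret-equality score of $84.6$, the worst of the six criteria. It also has by far the worst sex-equal score, although its objective treats the sexes symmetrically.

Are these effects of small $n$, or do they persist? To decide, we need to know which degree pairs occur, and to a precision finer than $\sqrt n$. Knowing the Pareto-optimal pairs is not enough, since $r$ is not monotone in the two degrees.

### 1.3 Contribution

All our results are asymptotic and concern random instances as defined above.

- Theorem 1 describes the degree pairs of all stable matchings in a growing window around the balanced ones. They follow a staircase built from two independent Poisson processes.
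- Theorem 2 shows that the optimal regret-equality score is asymptotically exponential with mean $\sqrt n/2$. It also shows that every regret-equal stable matching has asymptotically optimal degree, cost and balanced score.
- Theorem 3 gives the joint limit law of the regret sum and the signed difference $d_U-d_W$ of a min-regret sum stable matching. The difference exceeds the optimal one by a factor of order $\sqrt{\ln n/\ln\ln n}$. So the conflict between the two criteria grows with $n$.

Several of our tools are established ones. Deferred decisions for proposals go back to Wilson [16]. The process in which one woman rejects everybody is due to Knuth, Motwani and Pittel [9]. Pittel [13] showed that stable matchings lie densely along his hyperbola, and Kupfer [10] combines the rejection process with the hyperbola to study average ranks. The path in Lemma 6 is Gusfield's device for finding rotations [6], and a version of it is used for random markets in [2]. The main new steps are Lemmas 8, 9 and 12. They show that one proposal sequence determines the extreme ranks in *every* nearly balanced stable matching, and that the extremes on the two sides are asymptotically independent.

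### 1.4 Structure of the paper

Section 2 describes the set of degree pairs. Sections 3 and 4 treat regret-equal and min-regret sum stable matchings respectively. Section 5 compares the limit laws with the data of [3], and Section 6 lists open problems. The proofs are in Appendices A, B and C.

## 2 Structure of degree pairs

Throughout, put
$$L=\ln n,\qquad D=\lceil L^{0.6}\rceil,\qquad K=\lceil 0.1\ln L\rceil .$$
"Whp" means with probability tending to $1$. The symbols $O_P$ and $o_P$ denote bounds in probability.

The *level* of a rank $j$ is $L\ln(j/(L\sqrt n))$. Thus a bounded level $a$ corresponds to the rank $\sqrt n(L+a+o(1))$. Let $\alpha(M)$ and $\beta(M)$ be the levels of $d_U(M)$ and $d_W(M)$. The *position* of $M$ is
$$u(M)=\frac L2\ln\frac{c_U(M)}{c_W(M)} .$$

We use Pittel's law of hyperbola ([13], restated in [14, Section 1]). For fixed $\gamma<1/4$ and $C$, with probability $1-O(n^{-C})$ every stable $M$ satisfies $|n^{-3}c_U(M)c_W(M)-1|\le n^{-\gamma}$. Hence, with probability $1-O(n^{-2})$, every stable $M$ has
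$$c_U(M)=n^{3/2}e^{u(M)/L}(1+O(n^{-1/8})),\qquad c_W(M)=n^{3/2}e^{-u(M)/L}(1+O(n^{-1/8})).\tag{1}$$

For a point set $\Pi\subset(0,\infty)^2$, let $\mu_\Pi(t)=\min\{y:(x,y)\in\Pi,\ x\le t\}$. Take independent unit-rate Poisson processes $\Pi,\Pi'$ on $(0,\infty)^2$, and define
$$A(u)=-\ln\mu_\Pi(e^u),\qquad B(u)=-\ln\mu_{\Pi'}(e^{-u}).$$
Then $A$ is a non-decreasing step function and $B$ is a non-increasing one. Equivalently, $A(u)$ is the largest $a$ among the points $(u',a)$ with $u'\le u$ of a Poisson process of intensity $e^{u'-a}$.

These are classical extremal processes [15, Chapter 4], with the following properties.

- The processes $X(u)=e^{u-A(u)}$ and $Y(u)=e^{-u-B(u)}$ are stationary, with exponential marginals of mean $1$.
- Given its past, $A$ jumps at rate $X(u)$. A jump multiplies $X$ by an independent uniform variable on $(0,1)$.
- The jump times of $A$ form a unit-rate Poisson process, as do those of $B$.

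A union bound over integer $u$, together with monotonicity, shows that whp
$$A(u)-u,\ \ B(u)+u\ \in\ (-K+1,\ 10K-1)\qquad\text{for all }|u|\le D.\tag{2}$$

**Theorem 1.** *A random instance can be coupled with $(A,B)$ so that whp the following hold.*

*(a) For every stable $M$ with $|u(M)|\le D$ there is $u\in[-D,D]$ such that $|u(M)-u|$, $|\alpha(M)-A(u)|$ and $|\beta(M)-B(u)|$ are all at most $L^{-2}$.*

*(b) For every $u\in[-D,D]$ there is a stable $M$ such that $|\alpha(M)-A(u)|$ and $|\beta(M)-B(u)|$ are at most $L^{-2}$.*

*(c) Every stable $M$ with $|u(M)|>D$ has $r(M)\ge D\sqrt n/2$ and $\sigma(M)\ge 2L\sqrt n$.*

Part (a) says that, at this resolution, no degree pair lies off the staircase or inside one of its jumps. The proof is in Appendix A.

## 3 Regret-equal stable matchings

The function $A-B$ increases in jumps and crosses zero once. A regret-equal stable matching lies at the end of the crossing jump that is nearer to zero. The distances from the two ends to zero turn out to be independent exponential variables of mean $1$. This gives the following result, proved in Appendix B.

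**Theorem 2.** *Let $M$ be a regret-equal stable matching of a random instance, with ties broken arbitrarily. Let $d^*$ be the minimum degree of a stable matching. Then*
$$\left(\frac{r(M)}{\sqrt n},\ \frac{d(M)-d^*}{\sqrt n}\right)\xrightarrow{d}(R,\ \varepsilon R),$$
*where $R$ is exponential with mean $1/2$ and $\varepsilon$ is independent and uniform on $\{0,1\}$.*

*Moreover, $d_U(M)$ and $d_W(M)$ are both $\sqrt n\ln n+O_P(\sqrt n)$. The balanced score and the cost of $M$ are within factors $1+O_P(1/\ln n)$ and $1+O_P(1/\ln^2n)$ of their respective optima.*

## 4 Min-regret sum stable matchings

At position $u$, the regret sum is about $\sqrt n\,(2L+u^2/L+A(u)+B(u))$. The process $A+B$ is stationary and the parabola $u^2/L$ is very flat. The minimiser therefore moves far from balance in order to reach an unusually low value of $A+B$.

Let $\lambda=\lambda_n$ be the solution with $\lambda>1/2$ of
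$$\pi\sqrt{\ln n}\;\lambda e^{-2\lambda}=1,$$
so that $\lambda\sim\frac14\ln\ln n$. The next theorem is proved in Appendix C.

**Theorem 3.** *Let $M$ be a min-regret sum stable matching of a random instance, with ties broken arbitrarily. Then*
$$\left(\lambda\Big(2\ln n-2\ln\lambda-\frac{\sigma(M)}{\sqrt n}\Big),\ \ \frac{d_U(M)-d_W(M)}{\sqrt{2n\ln n/\lambda}}\right)\xrightarrow{d}(G,V),$$
*where $G$ and $V$ are independent, $\Pr(G\le g)=\exp(-e^{-g})$, and $V$ is standard normal. In particular,*
$$\sigma(M)=2\sqrt n\,\big(\ln n-\ln\ln\ln n+\ln4+o_P(1)\big).$$
*Moreover, $c_U(M)-c_W(M)=(1+o_P(1))\,\frac{n}{\ln n}\,(d_U(M)-d_W(M))$.*

By Theorems 2 and 3, whp no stable matching is both regret-equal and min-regret sum. Insisting on regret-equality raises the regret sum by $(2+o_P(1))\sqrt n\ln\ln\ln n$.

## 5 Comparison with experiments

Table 2 sets the means of the limit laws beside the sample means reported in [3], which are over 500 instances of each size. Here $\gamma_0$ is Euler's constant, and no parameter is fitted. The table is only an illustration, as we prove convergence in distribution and not convergence of means.

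| Quantity | Prediction | $n=100$ | $n=400$ | $n=1000$ |
|---|---|---|---|---|
| $r$, regret-equal | $\sqrt n/2$ | 5.0 (4.7) | 10.0 (9.0) | 15.8 (14.2) |
| $d-d^*$, regret-equal | $\sqrt n/4$ | 2.5 (1.6) | 5.0 (3.6) | 7.9 (7.0) |
| $\sigma$, min-regret sum | $\sqrt n(2L-2\ln\lambda-\gamma_0/\lambda)$ | 87.7 (82.3) | 227.0 (220.7) | 414.0 (408.0) |
| $r$, min-regret sum | $2\sqrt{nL/(\pi\lambda)}$ | 25.5 (20.1) | 54.2 (46.0) | 89.2 (84.6) |
| Sex-equal score, min-regret sum | $2\sqrt{n^3/(\pi\lambda L)}$ | 553 (457) | 3620 (3132) | 12900 (12400) |

*Table 2: Predicted values, with the observed values of [3] in brackets.*

## 6 Future work

We have not obtained rates of convergence or convergence of moments. It would also be interesting to extend Theorem 1 to incomplete lists, and to the $k$ worst-off agents on each side when $k$ grows with $n$.

## References

1. I. Ashlagi, M. Braverman and G. Zhao. Welfare distribution in two-sided random matching markets. arXiv:2302.08599, 2023.
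2. I. Ashlagi, Y. Kanoria and J. Leshno. Unbalanced random matching markets: The stark effect of competition. *J. Political Economy*, 125:69–98, 2017.
3. F. Cooper and D. Manlove. Algorithms for new types of fair stable matchings. In *Proc. SEA 2020*. arXiv:2001.10875.
4. D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3:100–118, 1975.
5. D. Gale and L.S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 69:9–15, 1962.
6. D. Gusfield. Three fast algorithms for four problems in stable marriage. *SIAM J. Comput.*, 16:111–128, 1987.
7. D. Gusfield and R.W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
8. T.E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.
9. D.E. Knuth, R. Motwani and B. Pittel. Stable husbands. *Random Structures & Algorithms*, 1:1–14, 1990.
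10. R. Kupfer. One strategic woman: Sharp ranks and a persistent core. arXiv:2611.06175, 2026.
11. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
12. M.R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
13. B. Pittel. On likely solutions of a stable marriage problem. *Ann. Appl. Probab.*, 2:358–401, 1992.
14. B. Pittel. On likely solutions of the stable matching problem with unequal numbers of men and women. *Math. Oper. Res.*, 44:122–146, 2019. arXiv:1701.08900.
15. S.I. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.
16. L.B. Wilson. An analysis of the stable marriage assignment algorithm. *BIT*, 12:569–575, 1972.

## A Proof of Theorem 1

We take $n$ large and put
$$\kappa=\lceil n^{0.6}\rceil,\qquad N=\lceil4\sqrt n\,\rceil,\qquad\delta=n^{-1/9},\qquad h=\lceil L\rceil^{-2}.$$
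An event holds *with overwhelming probability* (wop) if it fails with probability $O(\exp(-n^{1/20}))$.

### A.1 Proposal sequences

Men propose down their lists, one proposal per step. Some proposals are declared *exempt*:

- in the sequence $\mathsf P[w]$, all proposals to the woman $w$;
- in the sequence $\mathsf P[m,j]$, where $j\le\sqrt nL^2$, the first $j$ proposals of the man $m$.

A proposal is *beaten* if its recipient has had a proposal from a man she prefers. A man is *free* if he has made no proposal, or if his latest proposal is beaten or exempt. At each step the free man of least index proposes, except that a man who is free only by exemption waits until no other man is free. Thus each sequence begins with the Gale–Shapley algorithm. It stops when no man is free or the chosen man has exhausted his list.

**Lemma 4.** *Let $M$ be stable.*

*(a) In $\mathsf P[w]$, the man $M(w)$ proposes to $w$ within $c_U(M)$ steps, and before any man whom she prefers to him.*

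*(b) If $m$ has rank greater than $j$ in $M$, then $\mathsf P[m,j]$ stops within $c_U(M)$ steps. By then, each of the first $j$ women on $m$'s list has had a proposal from a man she prefers to $m$.*

*Proof.* Suppose that no man has yet proposed beyond his partner in $M$. By stability, each woman $w'$ prefers $M(w')$ to all her other proposers. So a proposal to an $M$-partner is unbeaten. By induction, until some man makes an exempt proposal to his $M$-partner, no man passes his $M$-partner and no free man has reached her.

In $\mathsf P[w]$ some man is always free, since men who are not free are held by distinct women other than $w$. This gives (a).

In (b), no proposal to an $M$-partner is exempt. So the sequence stops within $c_U(M)$ steps with no man free. The latest proposals are then unbeaten, and hence go to $n$ distinct women. Therefore each woman's best proposer made his latest proposal to her. The latest proposal of $m$ is not one of his first $j$, so these are all beaten. ∎

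In Lemmas 5 and 6, the *history* records the proposals made and each woman's relative order of her proposers. Given the history, the next recipient is uniform among the women to whom the proposer has not yet proposed. His relative rank among her proposers is also uniform.

**Lemma 5.** *In either sequence, wop the following holds after every step $p\le3n^{3/2}$. Each man has made fewer than $\kappa$ proposals, and each woman has received $p/n\pm n^{0.3}$ proposals. In particular, $\mathsf P[w]$ does not stop before step $\lfloor 3n^{3/2}\rfloor$.*

*Proof.* Halt the sequence when a man has made $\kappa$ proposals, a woman has received $N$, or step $\lfloor3n^{3/2}\rfloor$ is reached.

Consider a non-exempt proposal. With conditional probability $1/N$, it is the best of the first $N$ that its recipient receives (pad her sequence with fictitious proposals if necessary). In that case the man makes no further proposal before the halt. A man has at most $\sqrt nL^2$ exempt proposals. So he makes $\kappa$ proposals with probability at most $(1-1/N)^{\kappa/2}\le\exp(-n^{0.1}/9)$.

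Now fix a woman. Each step is a proposal to her with conditional probability at most $1/(n-\kappa)$. This probability is at least $1/n$ unless the proposer has already proposed to her, which is the case in at most $N\kappa$ steps. So the conditional probabilities over $p$ steps sum to $p/n+O(n^{0.1})$. By Freedman's martingale inequality [4], her count deviates from this sum by more than $n^{0.3}/2$ with probability $\exp(-\Omega(n^{0.1}))$.

A union bound shows that wop the stated estimates hold up to the halt. They exclude the first two reasons for halting. ∎

For stable $M$, let $s(m,M)$ be the first woman after $M(m)$ on $m$'s list who prefers $m$ to her partner. Suppose that $M(s(m_i,M))=m_{i+1}$ cyclically for distinct men $m_1,\dots,m_q$. These men form a *rotation*, and moving each $m_i$ to $s(m_i,M)$ gives another stable matching [7].

**Lemma 6.** *Fix a woman $w^*$. Wop, for every step $p\in[n^{3/2}/3,\,3n^{3/2}]$ of $\mathsf P[w^*]$ there is a stable $M$ such that $p-3n^{1.2}\le c_U(M)\le p$ and every man has proposed to his $M$-partner by step $p$.*

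*Proof.* The Gale–Shapley phase ends when every woman has had a proposal. By Lemma 5, wop this happens by step $2n^{1.3}$. From then on we maintain a stable $M$ and a path of distinct women $w_1=w^*,w_2,\dots,w_k$ with two properties.

- If $w\notin\{w_2,\dots,w_k\}$, her best proposer is $M(w)$.
- For $2\le i\le k$, the best proposer to $w_i$ is $M(w_{i-1})$ and the second best is $M(w_i)$.

Initially $M$ is man-optimal and $k=1$. The properties imply that $w_i=s(M(w_{i-1}),M)$ for $i\ge2$, and that $m=M(w_k)$ is the only free man.

Let $m$ propose to $w$. If she prefers $M(w)$ to $m$, we change nothing. Otherwise $w=s(m,M)$. If $w$ is not on the path, we append her. If $w=w_i$, then $M(w_i),\dots,M(w_k)$ form a rotation, which we apply to $M$. We then cut the path to $w_1,\dots,w_{i-1}$ if $i>1$ and $m$ is the best proposer to $w_i$, and to $w_1,\dots,w_i$ otherwise. Both properties are preserved in each case.

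Only the partners of women on the path can have proposed beyond their partners. Hence $0\le p-c_U(M)\le k\kappa$.

Suppose that $k\ge2\kappa$ and the bounds of Lemma 5 hold so far. With conditional probability at least $(\kappa/n)/N\ge1/n$, the next proposal goes to one of $w_1,\dots,w_{2\kappa}$ and is her best so far. This cuts the path to length at most $2\kappa$. So wop $k\le2\kappa$ at least once in every $\lceil n^{1.1}\rceil$ consecutive steps. Since $c_U(M)$ never decreases, $p-c_U(M)\le2\kappa^2+\lceil n^{1.1}\rceil\le3n^{1.2}$. ∎

### A.2 A single agent

A *test* is a pair $(u,a)\in(h\mathbb Z)^2$ with $|u|\le L$ and $-K\le a-u\le10K$. There are $L^{O(1)}$ tests. Put
$$j(a)=\lfloor L\sqrt n\,e^{a/L}\rfloor,\qquad p(u)=\lfloor n^{3/2}e^{u/L}\rfloor .$$
A rank has level above $a$ exactly when it exceeds $j(a)$.

An *ideal agent* is a unit-rate Poisson process $\Xi$ on $(0,\infty)^2$. Its level at $u$ is $\ell(u)=L\ln(\mu_\Xi(e^{-u/L})/L)$. It *fails* $(u,a)$ if $\ell(u)>a$, that is, if $\Xi$ misses the rectangle $(0,e^{-u/L}]\times(0,Le^{a/L}]$. This has probability
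$$f(u,a)=\exp(-Le^{(a-u)/L})\le e^{u-a}/n,\tag{3}$$
which is at most $L/n$ for a test. For a set $\mathcal T$ of tests, let $f(\mathcal T)$ be the probability of failing at least one of them.

To compare real and ideal agents, we generate the women's lists from independent mean-1 exponential *scores* $S(m,w)$, where lower is better. By Chernoff's bound, wop the $j$th smallest score of each woman is $(j\pm n^{0.3})/n$ for all $j\le\sqrt nL^2$.

Given a proposal sequence, we may *tag* up to $L$ men and generate the instance as follows. Draw the men's lists, the scores of the tagged men, and an independent array $(S_{w,l})_{w\in W,\,l\ge1}$ of mean-1 exponentials. The $l$th untagged man to propose to $w$ receives the score $S_{w,l}$. Any remaining scores are drawn at the end. By Lemma 5, wop each woman has had $p/n\pm2n^{0.3}$ untagged proposals after $p\le 3n^{3/2}$ steps.

A *score event* for a test $(u,a)$ is an event of one of the following forms, with $t$ and $y$ deterministic.

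- For a woman $w$: $\min_{l\le t}S_{w,l}>y$. Here $t=(1+O(\delta))\sqrt ne^{-u/L}$ and $y=(1+O(\delta))j(a)/n$.
- For a tagged man $m$: $S(m,w)>\min_{l\le t}S_{w,l}$ for each of the first $j(a)$ women $w$ on his list. Here $t=(1+O(\delta))\sqrt ne^{u/L}$. Up to $n^{0.3}$ women, determined by the men's lists, may be omitted from the condition.

**Lemma 7.** *Fix a woman or a tagged man, and a score event for that agent for each test in $\mathcal T$. Given the men's lists, at least one of these events occurs with probability $f(\mathcal T)+O(n^{-1.1})$.*

*Proof.* For a woman, cut the quadrant into vertical strips of width $n^{-1/2}$. Let $\sqrt nS_{w,l}$ be the least height of a point of $\Xi$ in the $l$th strip. This gives the correct law. A score event then says that $\Xi$ misses $(0,t/\sqrt n]\times(0,y\sqrt n]$.

For a man, let $w$ be the $i$th woman on his list, and let $T_i$ be the first $l$ with $S_{w,l}<S(m,w)$. The $T_i$ are independent, with $\Pr(T_i>t)=1/(t+1)$. Cut the quadrant into horizontal strips of height $n^{-1/2}$, and let $x_i$ be the least abscissa of a point of $\Xi$ in the $i$th strip. We may couple so that, for every $t$, we have $T_i>t$ exactly when $x_i\le\sqrt n\ln(1+1/t)$. A score event then says that $\Xi$ misses $(0,\sqrt n\ln(1+1/t)]\times(0,j(a)/\sqrt n]$, with the omitted strips removed.

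In both cases the region differs from the rectangle of the test by an area $O(\delta L)$. By (3), the score event and the failure of the test differ with probability $O(\delta L^2/n)$. Summing over the $L^{O(1)}$ tests gives the result. ∎

For an agent $z$, let $u_z(M)$ be $u(M)$ if $z$ is a man and $-u(M)$ if $z$ is a woman. For a test $(u,a)$, define three events.

- $E_z^+$: *some* stable $M$ with $u_z(M)\le u+\delta$ gives $z$ a level above $a$.
- $E_z^-$: *every* stable $M$ with $u_z(M)\ge u-\delta$ gives $z$ a level above $a$.
- $E_z^0$, which refers to a sequence $\mathsf P[w^*]$. For a man $m$, it says that after $p(u)$ steps each of his first $j(a)$ women has had a proposal from a man she prefers to $m$. For a woman, it says that after $p(-u)$ steps none of her first $j(a)$ men has proposed to her.

**Lemma 8.** *For any $w^*$, agent $z$ and test, any two of $E_z^-,E_z^0,E_z^+$ differ on an event of probability $O(n^{-1.1})$.*

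*Proof.* We disregard events of probability $O(n^{-2})$ throughout. Let $M_u$ be the matching given by Lemma 6 at step $p(u)$. By (1), $|u(M_u)-u|\le\delta$. Considering $M_u$ for a man $m$ and $M_{-u}$ for a woman $w$, we obtain
$$E_z^-\subseteq E_z^+,\qquad E_m^-\subseteq E_m^0,\qquad E_w^0\subseteq E_w^+ .\tag{4}$$
The second inclusion uses stability. The second and third use the fact that every woman's partner has proposed to her.

Tag only $m$. By Lemma 5, $E_m^0$ implies a score event for $m$. If $E_m^+$ occurs, its witness $M$ has $c_U(M)\le(1+\delta)n^{3/2}e^{u/L}$ by (1). So by Lemmas 4(b) and 5, $E_m^+$ implies a score event for $m$ in $\mathsf P[m,j(a)]$. By Lemma 7, both $E_m^0$ and $E_m^+$ have probability at most $f(u,a)+O(n^{-1.1})$.

Now tag nobody. By Lemma 5, a suitable score event for $w$ implies $E_w^0$. If $E_w^-$ does not occur, Lemma 4(a) and (1) show that one of her first $j(a)$ men proposes to her within $(1+\delta)n^{3/2}e^{-u/L}$ steps of $\mathsf P[w]$. So a suitable score event in $\mathsf P[w]$ implies $E_w^-$. Hence both $E_w^0$ and $E_w^-$ have probability at least $f(u,a)-O(n^{-1.1})$.

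The events $E^\pm$ are defined symmetrically in the sexes, so the bounds on their probabilities hold for all agents. In each inclusion of (4), the smaller event therefore has probability at least $f(u,a)-O(n^{-1.1})$, and the larger has probability at most $f(u,a)+O(n^{-1.1})$. The lemma follows. ∎

Fix a woman $w^*$ and call $\mathsf P[w^*]$ the *main sequence*. A real agent *fails* a test if $E_z^0$ occurs in the main sequence. An agent who fails $(u,a)$ also fails every test $(u',a')$ with $u'\ge u$ and $a'\le a$.

Call the instance *rigid* if, for every agent and test, failure coincides with $E_z^+$ and with $E_z^-$, and for each woman $w$ also with $E_w^0$ in her own sequence $\mathsf P[w]$. By Lemma 8 and a union bound, the instance is rigid whp.

### A.3 Independence of the agents

**Lemma 9.** *Let $\mathcal T,\mathcal T'$ be sets of tests such that $f=f(\mathcal T)$ and $f'=f(\mathcal T')$ are at most $L^{0.8}/n$. The probability that no man fails a test in $\mathcal T$ and no woman fails a test in $\mathcal T'$ is*
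$$(1-f)^n(1-f')^n+O(n^{-1/20}).$$

*Proof.* Tag a set $Q$ of $q\le L$ men. Let $P_Q$ be the probability that every man in $Q$ fails some test in $\mathcal T$ and no woman fails a test in $\mathcal T'$. We condition on the men's lists.

*Lower bound.* Choose score events with $t=\lfloor p/n-2n^{0.3}\rfloor$, where $p$ is the relevant step, with $y=(j(a)-n^{0.3})/n$, and with no omissions. Wop, it suffices that each tagged man has one of his score events and each woman has none of hers. These $q+n$ events are all decreasing in the variables $S_{w,l}$ and increasing in the tagged scores. By Harris's inequality [8], their intersection has probability at least the product of their probabilities.

*Upper bound.* For $m\in Q$, let $\Lambda_m$ be the first $\kappa$ women on his list. Call a woman *shared* if she lies in two of these sets. Each pairwise intersection has hypergeometric size with mean $O(n^{0.2})$, so wop at most $n^{0.3}$ women are shared. By Lemma 5, wop each $m\in Q$ proposes only within $\Lambda_m$.

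Choose score events with $t=\lceil p/n+n^{0.3}\rceil$ and $y=(j(a)+n^{0.3})/n$, omitting the shared women. Wop, it is necessary that each tagged man has one of his score events and that each woman outside $\bigcup_m\Lambda_m$ has none of hers. These events depend on disjoint sets of variables, so they are independent.

Put $\omega=(1-f')^n$. By Lemma 7, the women contribute a factor $\omega+O(n^{-0.1})$ in both bounds, since only $O(L\kappa)$ of them are left out. So for some $\eta=O(n^{-1.1})$,
$$|P_Q-f^q\omega|\le(f+\eta)^q-f^q+O(n^{-0.1})(f+\eta)^q+O(\exp(-n^{1/20})).$$
The sum of these errors over all $Q$ with $|Q|\le L$ is at most
$$(1+f+\eta)^n-(1+f)^n+O(n^{-0.1})(1+f+\eta)^n+O(n^{L+1}\exp(-n^{1/20})).$$
This is $O(n^{-0.1}\exp(L^{0.8}))=O(n^{-1/20})$.

Now apply the Bonferroni inequalities to the men's failures, truncating at $q=\lfloor L\rfloor$. The last main term is at most $\binom nqf^q\le(eL^{0.8}/q)^q=O(n^{-1})$. The same truncation bound applies to the binomial expansion of $(1-f)^n$, and the lemma follows. ∎

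### A.4 The Poisson limit

**Lemma 10.** *Independent ideal agents $\ell_1,\dots,\ell_n$ can be coupled with $A$ so that whp $\max_i\ell_i=A$ on $[-D,D]$, except at jump times.*

*Proof.* An ideal agent has a *corner* $(u,a)$ if its level jumps at $u$ to the value $a$. Put $x=e^{-u/L}$ and $y=Le^{a/L}$. A corner means that the rectangle $(0,x)\times(0,y)$ is empty and has points of $\Xi$ on its top and right edges. By Mecke's formula [11], corners have intensity $xy\,e^{-xy}\,dx\,dy$. Writing $g=a-u$, the total intensity for $n$ agents is
$$\exp\big(2g/L-L(e^{g/L}-1)\big)\,du\,da .$$

Let $\mathcal R=\{(u,a):|u|\le2D,\ g\ge-K\}$. The intensity is $e^{-g}(1+O((1+g^2)/L))$ for $-K\le g\le L^{1/3}$, and at most $e^{-g/2}$ for larger $g$. So on $\mathcal R$ its mass is $O(L^{0.7})$, and its $L^1$ distance from $e^{u-a}$ is $O(L^{-0.3}K^2)$.

Next we bound the number of pairs of corners in $\mathcal R$ that belong to the same agent. Given a corner $(x,y)$, the point on its top edge has a uniform abscissa. A later corner $(x',y')$, with $x'<x$ and $y'>y$, needs an empty region $(0,x')\times(y,y')$ and a point on its own top edge. On its right edge it needs either the point just mentioned or a new point above height $y$. Its conditional intensity is therefore at most
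$$\big(1/x+y'-y\big)\,x'e^{-x'(y'-y)}\,dx'\,dy'\le(1+\xi)e^{-\xi}\,d\xi\,d\tau/L,$$
where $\xi=x'(y'-y)$ and $x'=xe^{-\tau/L}$.

Put $v=xy$ and $v_0=Le^{-K/L}$. If both corners lie in $\mathcal R$, then $\tau\le4D$, $v\ge v_0$ and $ve^{-\tau/L}+\xi\ge v_0$. These give $\tau\le2(\xi+v-v_0)$. So the expected number of later corners in $\mathcal R$ is $O((1+v-v_0)/L)$. For the first corner, $v$ has density proportional to $ve^{-v}$ on $[v_0,\infty)$, so $v-v_0$ has bounded mean. The expected number of pairs, over all agents, is thus $O(L^{-0.3})$.

We may therefore discard the agents with two or more corners in $\mathcal R$, changing the intensity by $o(1)$ in $L^1$. What remains consists of $n$ independent trials, each giving one point with probability $O(L^{0.7}/n)$. By Poisson approximation of the binomial, the corners in $\mathcal R$ coincide whp with the points in $\mathcal R$ of the Poisson process of intensity $e^{u-a}$ that defines $A$.

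Finally, (3) and the law of $A$ show that whp both $\max_i\ell_i(-2D)$ and $A(-2D)$ are at most $-D-K$. By (2), corners and points outside $\mathcal R$ then affect neither maximum on $[-D,D]$. ∎

Call the points of $h\mathbb Z\cap[-D,D]$ *grid points*, and let $\lceil\cdot\rceil_h$ denote rounding up to $h\mathbb Z$. For a grid point $u$, let $F_U(u)$ be the least $a$ such that $(u,a)$ is a test that no man fails, or $\infty$ if there is none. Define $F_W(u)$ likewise for women.

A function $F$ from the grid points to $h\mathbb Z$ is *tame* if it is non-decreasing, has at most $L^{0.7}$ jumps, and satisfies $-K<F(u)-u\le10K$ throughout.

**Lemma 11.** *The instance can be coupled with $(A,B)$ so that whp $F_U$ and $F_W$ are tame, and $F_U(u)=\lceil A(u)\rceil_h$ and $F_W(u)=\lceil B(-u)\rceil_h$ at all grid points.*

*Proof.* Define $F_U^*$ and $F_W^*$ in the same way from two independent groups of $n$ ideal agents. The number of jumps of $A$ or $B$ in $[-D,D]$ is Poisson with mean $2D$. So by Lemma 10 and (2), the statement holds for $F_U^*,F_W^*$. It remains to show that $(F_U,F_W)$ and $(F_U^*,F_W^*)$ are at total variation distance $o(1)$.

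An ideal agent that fails a test $(u,a)$ has $\ell(k)>k-1-K$ for $k=\lceil u\rceil$. So by (3), every set $\mathcal T$ of tests with $|u|\le D$ has $nf(\mathcal T)=O(L^{0.7})$, and Lemma 9 applies to it.

For tame $F$, the event $F_U=F$ consists of two conditions. No man fails any of the tests $(u,F(u))$. At the first point $u$ of each constant stretch of $F$, some man fails $(u,F(u)-h)$. The same description holds for women.

Inclusion–exclusion over the conditions of the second kind expresses $\Pr(F_U=F,\,F_W=F')$ as a signed sum of $2^{O(L^{0.7})}$ probabilities of the form in Lemma 9. Hence, for tame $F$ and $F'$, it differs from its ideal counterpart by at most $n^{-1/20+o(1)}$. There are only $\exp(O(L^{0.7}\ln L))=n^{o(1)}$ tame pairs, and the ideal pair is tame whp. The claim follows. ∎

### A.5 Completing the proof

**Lemma 12.** *Whp the following holds for all consecutive grid points $u<u'$ and all stable $M$. If $u(M)\in[u,u']$, then $\lceil\alpha(M)\rceil_h\in\{F_U(u),F_U(u')\}$. If $-u(M)\in[u,u']$, then $\lceil\beta(M)\rceil_h\in\{F_W(u),F_W(u')\}$.*

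*Proof.* Assume that the instance is rigid and that $F_U,F_W$ are tame. Then $F_U$ and $F_W$ can be defined through the events $E^+$, which are symmetric in the sexes. So it suffices to prove the second assertion.

Call the steps after $p(-u')$ and up to $p(-u)$ the *cell*. In a given sequence, a woman is *active* if $E_w^0$ holds for $(u',u'-K)$ and, in the cell, she receives a proposal from a man whom she ranks at level at most $u'+10K$. She is *doubly active* if she receives two such proposals.

Wop, being active implies two things. The first is a score event for $(u',u'-K)$ on her first $\lfloor p(-u')/n-n^{0.3}\rfloor$ scores, which has probability $O(e^K/n)$. The second is that one of her next $O(\sqrt nh/L)$ scores is $O(L/\sqrt n)$. This has probability $O(h)$, or $O(h^2)$ if two such scores are required. Different scores are independent, and there are $2D/h$ cells. Hence, except with probability $O(De^{2K}h)=o(1)$:

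- no cell has two active women in the main sequence;
- no woman $w$ is doubly active in any cell of $\mathsf P[w]$.

Put $b=\lceil\beta(M)\rceil_h$. Rigidity gives $F_W(u)\le b\le F_W(u')$. Suppose that both inequalities are strict. By rigidity, a worst-off woman $w$ in $M$ fails $(u',b-h)$. Some woman $w'$ fails $(u',b)$. Neither of them fails $(u,F_W(u))$. So both are active in the main sequence, and therefore $w=w'$.

By rigidity, the same outcomes hold for $w$ in $\mathsf P[w]$. There she has no proposal of level at most $b$ before the cell, and she receives one of level at most $b-h$ during it. She prefers this proposer to $M(w)$, whose level lies in $(b-h,b]$. By Lemma 4(a), $M(w)$ proposes to her earlier, and this must also happen in the cell. So $w$ is doubly active, a contradiction. ∎

*Proof of Theorem 1.* Use the coupling of Lemma 11, and assume rigidity and the conclusion of Lemma 12. With probability $1-O(Dh)$, the processes $A$ and $B$ together jump at most once between any two consecutive grid points.

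(a) Let $u(M)$ lie between consecutive grid points $u$ and $u'$. By Lemma 12, $\lceil\alpha(M)\rceil_h$ is the rounded value of $A$ at $u$ or at $u'$, and likewise for $\beta(M)$ and $B$. At most one of $A,B$ jumps in between, so the same endpoint serves for both. Since $h\le L^{-2}$, part (a) follows.

(b) Every value of $(A,B)$ on $[-D,D]$ is taken at a grid point $u$. The matching $M_u$ from the proof of Lemma 8 has $|u(M_u)-u|\le\delta$. By rigidity, $\lceil\alpha(M_u)\rceil_h=F_U(u)$ and $\lceil\beta(M_u)\rceil_h=F_W(-u)$.

(c) We treat $u(M)>D$, the other case being symmetric. Rigidity and tameness give $\alpha(M)>D-K$ and $\beta(M)\le-D+10K\le0$. Hence $r(M)\ge(D-K)\sqrt n\ge D\sqrt n/2$.

For an integer $k$ with $|k|\le L$, we have $e^K/2\le nf(k,k-K)\le e^K$. By Lemma 9, some man and some woman fail $(k,k-K)$, except with probability $2\exp(-L^{0.1}/2)+O(n^{-1/20})$. So whp this holds for all such $k$.

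If $u(M)\le L-1$, rigidity now gives $\alpha(M)>u(M)-K-1$ and $\beta(M)>-u(M)-K-1$. Therefore
$$\sigma(M)\ge2L\sqrt n\,e^{-(K+1)/L}\cosh(D/L)\ge2L\sqrt n,$$
because $K=o(D^2/L)$. If $u(M)>L-1$, then $\alpha(M)>L-K-2$, and so $d_U(M)\ge2L\sqrt n$. ∎

## B Proof of Theorem 2

Call each value of the pair $(A(u),B(u))$ a *state*. Almost surely $A-B$ is never zero and changes sign at a unique point $u_0$. At $u_0$, one of the two processes jumps across the value $b$ of the other, between values $b-J_-$ and $b+J_+$ with $J_\pm>0$.

Consider the case in which $A$ jumps. The event $(u_0,b,J_-,J_+)=(u,b,p,q)$ requires $A(u-)=b-p$, $B(u)=b$, and a Poisson point at $(u,b+q)$. Put $x=e^{u-b+p}$ and $y=e^{-u-b}$. By Mecke's formula, the density is
$$xe^{-x}\cdot ye^{-y}\cdot e^{u-b-q}\;du\,db\,dp\,dq=\tfrac12\,xe^{-x}e^{-y}e^{-p}e^{-q}\;dx\,dy\,dp\,dq,$$
since $e^{u-b-q}=xe^{-p-q}$ and $du\,db=dx\,dy/(2xy)$. The case in which $B$ jumps is the mirror image. So $J_-$ and $J_+$ are independent exponentials of mean $1$.

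The two states adjacent to $u_0$ have $(|A-B|,\max(A,B))$ equal to $(J_-,b)$ and $(J_+,b+J_+)$. By monotonicity,
$$\min_u|A(u)-B(u)|=R:=\min(J_-,J_+),\qquad\min_u\max(A(u),B(u))=b .$$
The first minimum is attained at a unique state. There $\max(A,B)=b+\varepsilon R$, where $\varepsilon$ is the indicator of $J_+<J_-$. The pair $(R,\varepsilon)$ has the law stated in the theorem.

For the matchings in Theorem 1(a) and (b), (2) gives $|\alpha|,|\beta|\le2D$. So, uniformly,
$$\frac{d_U-d_W}{\sqrt n}=(1+O(D/L))(\alpha-\beta),\qquad\frac{d}{\sqrt n}-L=(1+O(D/L))\max(\alpha,\beta).\tag{5}$$
The matchings in Theorem 1(c) have $r\ge D\sqrt n/2$ and $d=(\sigma+r)/2\ge\sqrt n(L+D/4)$. So whp they minimise neither $r$ nor $d$. It follows that $d^*=\sqrt n(L+b+o_P(1))$, and that the minimum of $r$ is $\sqrt n(R+o_P(1))$.

The gap between the smallest and second smallest values of $|A-B|$ is almost surely positive, and its law does not depend on $n$. So whp every regret-equal $M$ corresponds, in Theorem 1(a), to the minimising state. With (5), this proves the joint limit and the estimates of $d_U(M)$ and $d_W(M)$.

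That state occupies an interval of positions which is almost surely bounded, so $u(M)=O_P(1)$. By (1), up to factors $1+O(n^{-1/8})$, every stable matching at position $u$ has balanced score $n^{3/2}e^{|u|/L}$ and cost $2n^{3/2}\cosh(u/L)$. This gives the last two claims. ∎

## C Proof of Theorem 3

Define the stationary step function
$$Z(u)=\sqrt{X(u)Y(u)}=e^{-(A(u)+B(u))/2},$$
and put $\nu(z)=\sqrt\pi\,z^{3/2}e^{-2z}$.

**Lemma 13.** *As $z\to\infty$, uniformly for $1\le t\le z^3$, we have $\Pr(\sup_{[0,t]}Z>z)=(1+o(1))\,t\,\nu(z)$.*

*Proof.* The process $Z$ decreases only at jumps of $A$. Call a jump time $u$ of $A$ an *exit* if $Z(u-)>z$. By Laplace's method, the expected number of exits per unit length is
$$\mathbb E[X;\,XY>z^2]=\int_0^\infty xe^{-x-z^2/x}\,dx\sim\nu(z).$$
Similarly $\Pr(Z(t)>z)\sim\nu(z)/z$. If $\sup_{[0,t]}Z>z$, then either $Z(t)>z$ or there is an exit in $(0,t]$. This gives the upper bound.

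For the lower bound, call an exit $u$ *final* if $Z\le z$ on $[u,u+z^3]$. The interval $(0,t]$ contains at most one final exit. So it suffices to show that, conditioned in the Palm sense on an exit at $0$, this exit is final with probability $1-o(1)$.

Under this conditioning, $(x,y)=(X(0-),Y(0))$ has density proportional to $xe^{-x-y}$ on $xy>z^2$. Hence $x/z$ and $y/z$ tend to $1$ in probability. Also $X(0)=\theta x$, with $\theta$ uniform on $(0,1)$.

The points of $\Pi$ with abscissa above $1$ are unconditioned, as are the points of $\Pi'$ with height above $y$. Translating them left by $1$ and down by $y$ respectively gives unconditioned copies $\tilde X,\tilde Y$ of $X,Y$. For $u\ge0$ we have
$$e^{-A(u)}\le\theta x,\qquad e^{-B(u)}\le y+e^u\tilde Y(u).$$
For $u\ge1$ we have $e^u-1\ge e^{u-1}$, and so also $e^{-A(u)}\le e^{1-u}\tilde X(u-1)$.

By a union bound over integer points and monotonicity, $\tilde X$ and $\tilde Y$ are at most $4e\ln z$ on $[0,z^3]$ with probability $1-O(1/z)$. In that case $Z^2\le\theta x(y+O(\ln z))$ on $[0,1]$, and $Z^2=O(y\ln z+\ln^2z)$ on $[1,z^3]$. Both bounds are below $z^2$ with probability $1-o(1)$. ∎

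For $|u|\le D$, write $u=v\sqrt{L/(2\lambda)}$ and define
$$\Psi(u)=2\lambda\ln(Z(u)/\lambda)-v^2/2 .$$
Let $\Phi$ be the standard normal distribution function. The next proof uses the classical blocking argument for extremes of stationary processes [12].

**Lemma 14.** *For fixed $v_0,g_1,g_2$,*
$$\Pr\Big(\sup_{v\le v_0}\Psi\le g_1,\ \sup_{v>v_0}\Psi\le g_2\Big)\to\exp\big(-\Phi(v_0)e^{-g_1}-(1-\Phi(v_0))e^{-g_2}\big).$$

*Proof.* Let $g$ be $g_1$ for $v\le v_0$ and $g_2$ otherwise. Then $\Psi(u)>g$ exactly when $Z(u)$ exceeds
$$z(u)=\lambda\exp\big((g+v^2/2)/(2\lambda)\big).$$
We call this an *exceedance*. We have $2z(u)\ge2\lambda+g+v^2/2$, with equality up to $o(1)$ for bounded $v$. So for bounded $v$, the definition of $\lambda$ gives
$$\nu(z(u))\,du=(1+o(1))\,(2\pi)^{-1/2}e^{-g-v^2/2}\,dv.\tag{6}$$

For large $\lambda$ and all $s\ge0$, we have $\nu(\lambda+s)\le\nu(\lambda)e^{-s}$. Hence $\nu(z(u))\,du=O(e^{-v^2/4})\,dv$ for large $|v|$. Summing Lemma 13 over unit intervals of $u$ shows that an exceedance with $|v|>C$ has arbitrarily small probability when $C$ is large. We may therefore restrict attention to $|v|\le C$.

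Cut this range of $u$ into blocks of length $\lambda^2$, with a gap of length $\ln L=O(\lambda)$ on either side of each block. By Lemma 13 and (6), there is probability $o(1)$ of an exceedance in the gaps, in the block containing $v_0$, or in the leftover pieces at the ends.

There are $O(\sqrt L)$ gaps, and each of $A,B$ has no jump in a given gap with probability $1/L$. So whp both jump in every gap. On each block, $A$ is then determined by the Poisson points whose positions lie in that block and the preceding gap. Likewise $B$ is determined by the points in that block and the following gap.

For each block, keep these points and resample all the others independently. This gives independent copies of $(A,B)$, one per block. Whp each copy also jumps in its two gaps, and then it agrees with the original on its block.

On a block, $z(u)$ varies by $o(1)$. By Lemma 13, each copy has an exceedance on its block with probability $(1+o(1))\lambda^2\nu(z(u))$. Multiply the complementary probabilities, use (6), and let $C\to\infty$. ∎

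*Proof of Theorem 3.* Let $M$ and $u$ correspond as in Theorem 1(a) or (b). By (2), we have $(\alpha-\beta)/2=u+O(K)$ and $(\alpha+\beta)/2=-\ln Z(u)+O(L^{-2})=O(K)$. Therefore, uniformly for $|u|\le D$,
$$\frac{\sigma(M)}{2\sqrt n}=Le^{(\alpha+\beta)/(2L)}\cosh\frac{\alpha-\beta}{2L}=L-\ln Z(u)+\frac{u^2}{2L}+O(L^{-1/3}).$$
Equivalently,
$$\lambda\big(2L-2\ln\lambda-\sigma(M)/\sqrt n\big)=\Psi(u)+o(1).\tag{7}$$

By Lemma 14, $\sup\Psi=O_P(1)$. So by Theorem 1(b), the minimum regret sum is below $2L\sqrt n$ whp. By parts (c) and (a), every min-regret sum stable matching then corresponds to a point $u$ that maximises $\Psi$ to within $o(1)$.

Lemma 14 says that the suprema over $v\le v_0$ and over $v>v_0$ converge to independent Gumbel variables, shifted by $\ln\Phi(v_0)$ and $\ln(1-\Phi(v_0))$. These limits are almost surely distinct, so whp every near-maximiser lies on the side with the larger supremum. The probability that the first limit is the larger, and is at most $g$, equals $\Phi(v_0)\exp(-e^{-g})$. Hence $(\Psi(u),v)\xrightarrow{d}(G,V)$.

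By (5),
$$d_U(M)-d_W(M)=(1+o(1))\sqrt n\,(2u+O(K))=(v+o_P(1))\sqrt{2nL/\lambda}.$$
With (7), this gives the joint limit. The expansion of $\sigma(M)$ follows from $\ln\lambda=\ln\ln\ln n-\ln4+o(1)$.

Finally, $c_U-c_W=2\sqrt{c_Uc_W}\,\sinh(u(M)/L)$. Since $K/|u|\to0$ in probability and $|u|\le D=o(L)$, (1) and Theorem 1(a) show that this equals $(1+o_P(1))\,2n^{3/2}u/L$. That is $(1+o_P(1))(n/L)(d_U(M)-d_W(M))$, as claimed. ∎
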